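\documentclass[12pt,onecolumn,journal,letterpaper]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}
\newtheorem{example}{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rset}{\mathcal{R}}
\newcommand{\vx}{\mathbf{x}}
\newcommand{\vh}{\mathbf{h}}
\newcommand{\AvD}{\bar{D}}

\begin{document}

\title{The Parameter Optimized Quantizer for a Uniform Scalar Source:
A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Suppose that each reproduction point $x$ of a scalar quantizer carries its own
adjustable parameter $h>0$ and represents a sample $\omega$ with distortion
$((\omega-x)^2+h^2)^\gamma/h$, where $\gamma\ge1$ is fixed. For a uniform
source on an interval, Guo, Walk, and Jafarkhani showed that the uniform
quantizer with a suitable common parameter is the only optimal $N$-level
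quantizer. We give a short, self-contained proof of their theorem. A single
point is paid a fixed price per sample and may choose both its parameter and
its region. Its most profitable region is an interval, and after a change of
scale, $N$ copies of this interval tile the support of the source. Existence,
uniqueness, and the minimum distortion all follow at once. The proof needs no
Voronoi diagrams, no rearrangement or splitting of regions, and no comparison
of their sizes.
\end{abstract}

\section{Introduction}

An $N$-level quantizer on an interval $\Omega$ divides $\Omega$ into regions
$\Rset_1,\dots,\Rset_N$ and represents all samples in $\Rset_n$ by one point
$x_n$. Usually, all points measure distortion in the same way. Distortion
measures that are fixed but differ from point to point were studied in
\cite{KJ17}. Guo, Walk, and Jafarkhani \cite{GWJ18} let the measure of $x_n$
depend on a parameter $h_n$ that is optimized as well, and that models the
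flight height of an unmanned aerial vehicle (UAV). Their main result
\cite[Thm.~1]{GWJ18} says that for a uniform source on an interval and the
distortion function \eqref{eq:D} below, the optimal quantizer is unique, is
uniform, and has $h_1=\dots=h_N$. Their later work \cite{GWJ19} turns to planar
sources and refers back to the one-dimensional result, of which we know no
other proof.

The difficulty is that unequal parameters can produce disconnected or empty
regions. The proof in \cite{GWJ18} therefore computes the generalized Voronoi
(M\"obius) regions to see that they are finite unions of intervals. Starting
from an assumed minimizer, it then rearranges these pieces to rule out
disconnected regions, locates the points by a first-order condition, splits a
region to rule out empty ones, and equalizes the $N$ lengths by H\"older's
inequality.

We replace these five steps by one unconstrained problem for a single point.
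Let the point earn $1$ for each sample it represents and pay the distortion.
It will accept exactly the samples of distortion below $1$, and these form an
interval centered at the point. For the best parameter, this interval has some
length $2\rho$. If $\Omega$ has length $2N\rho$, then all $N$ points can earn
the maximum simultaneously, and in only one way. By scaling, no other length of
$\Omega$ needs to be considered.

Pricing the samples is a classical idea. It is the Lagrangian relaxation of the
assignment constraints in facility location \cite{CFN77}, here with a constant
multiplier. Choosing a set by the sign of an integrand is familiar from the
Neyman--Pearson lemma and the bathtub principle \cite[Thm.~1.14]{LL01}. The
function $F$ below, its minimizer, and the substitution leading to it are taken
from \cite{GWJ18}. Our contribution is the observation that, at the right
scale, the relaxation is exact and determines the points, parameters, and
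regions together. None of the cited results is assumed in the proofs.

\paragraph{Notation}
We write $[N]=\{1,\dots,N\}$ and $\R_+=(0,\infty)$. All sets are Lebesgue
measurable, and a null set is a set of measure zero.

\section{System model}

Ground terminals are spread uniformly over $\Omega=[0,A]$, where $A>0$. In the
model of \cite{GWJ18}, a terminal at $\omega$ reaches a UAV at height $h>0$
above the point $x$ with a transmit power proportional to
\begin{equation}\label{eq:D}
  D(\omega,x,h)=\frac{\big((\omega-x)^2+h^2\big)^\gamma}{h},
\end{equation}
where the real number $\gamma\ge1$ is fixed by the path loss. We take
\eqref{eq:D} as the distortion function.

An \emph{$N$-level quantizer} $(\vx,\vh,\Rset)$ consists of points
$\vx\in\Omega^N$, parameters $\vh\in\R_+^N$, and regions
$\Rset_1,\dots,\Rset_N$ that have union $\Omega$ and overlap only in null sets.
The regions may be empty or disconnected, and points may coincide. The
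\emph{average distortion} is
\begin{equation}\label{eq:avg}
  \AvD(\vx,\vh,\Rset)=\frac1A\sum_{n=1}^N\int_{\Rset_n}D(\omega,x_n,h_n)\,d\omega ,
\end{equation}
and a global minimizer of \eqref{eq:avg} is called \emph{parameter optimized}.
Relabeling the points or changing the regions by null sets does not affect
\eqref{eq:avg}, so uniqueness is meant up to these changes.

\section{Optimizing quantizers by pricing the samples}

\subsection{One point with a free region}

The distortion of one point over a centered interval is described by the
function
\[
  F(u)=\int_0^1\frac{(t^2+u^2)^\gamma}{u}\,dt,\qquad u>0.
\]
Indeed, for $r>0$ the substitution $\omega=x+rt$ gives
\begin{equation}\label{eq:interval}
  \int_{x-r}^{x+r}D(\omega,x,h)\,d\omega=2r^{2\gamma}F(h/r).
\end{equation}

\begin{lemma}\label{lem:g}
For each $\gamma\ge1$, the function $F$ has exactly one minimizer
$g=g(\gamma)$ in $\R_+$. Moreover,
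\begin{equation}\label{eq:closed}
  g(1)=\sqrt{\frac13},\qquad
  g(2)=\sqrt{\frac{\sqrt{32/5}-1}{9}},\qquad
  g(3)=\sqrt{\frac{(32/7)^{1/3}-1}{5}}.
\end{equation}
\end{lemma}

\begin{proof}
This is contained in \cite[Lem.~2]{GWJ18}. Appendix~\ref{app:g} gives a short
independent proof.
\end{proof}

For $x\in\R$, $h>0$, and a bounded set $S\subset\R$, define the \emph{profit}
\[
  P(x,h,S)=\int_S\big(1-D(\omega,x,h)\big)\,d\omega .
\]
By \eqref{eq:interval}, the choice $S=[x-r,x+r]$ and $h=rg$ has profit
\[
  \varphi(r)=2r-2r^{2\gamma}F(g).
\]
On $[0,\infty)$, the derivative $\varphi'$ decreases strictly from $2$ to
$-\infty$. Hence $\varphi$ has a unique maximizer $\rho>0$, which depends only
on $\gamma$, and $\varphi(\rho)>\varphi(0)=0$.

\begin{lemma}\label{lem:profit}
Let $\gamma\ge1$. For all $x\in\R$, $h>0$, and bounded $S\subset\R$, we have
$P(x,h,S)\le\varphi(\rho)$. Equality holds if and only if $h=\rho g$ and
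$S=[x-\rho,x+\rho]$ up to a null set.
\end{lemma}

\begin{proof}
We have just seen that the stated choice has profit $\varphi(\rho)$. Now take
any $(x,h,S)$. If $1-D(\cdot,x,h)$ is nowhere positive, then
$P(x,h,S)\le0<\varphi(\rho)$. Otherwise, by \eqref{eq:D}, there is an $r>0$
such that $1-D$ is positive for $|\omega-x|<r$ and negative for
$|\omega-x|>r$. Therefore
\[
  P(x,h,S)\;\le\;\int_{x-r}^{x+r}(1-D)\,d\omega
  \;=\;2r-2r^{2\gamma}F(h/r)\;\le\;\varphi(r)\;\le\;\varphi(\rho).
\]
Equality in the three inequalities forces, in this order, $S=[x-r,x+r]$ up to a
null set, $h/r=g$, and $r=\rho$.
\end{proof}

\begin{remark}
The radius $r$ in this proof depends on $h$ but not on $S$. Neither the shape
nor the measure of $S$ is used, which is why disconnected and empty regions
need no separate treatment.
\end{remark}

\subsection{The optimal $N$-level quantizer for a uniform source on an interval}

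The regions of any quantizer have total measure $A$, so the profits of its
points add up to
\begin{equation}\label{eq:sum}
  \sum_{n=1}^N P(x_n,h_n,\Rset_n)=A\big(1-\AvD(\vx,\vh,\Rset)\big).
\end{equation}
Minimizing the average distortion thus means maximizing the total profit. For
$A=2N\rho$, the best regions of Lemma~\ref{lem:profit} tile $\Omega$, and we
obtain the main theorem of \cite{GWJ18}.

\begin{theorem}[Guo, Walk, and Jafarkhani]\label{thm:main}
Let $N\ge1$ be an integer, $A>0$, and $\gamma\ge1$. For the uniform source on
$[0,A]$ and the distortion function \eqref{eq:D}, a parameter optimized
$N$-level quantizer exists and is unique up to relabeling and null sets. It is
given by
\begin{equation}\label{eq:opt}
  x_n^*=\frac{A}{2N}(2n-1),\qquad
  h_n^*=\frac{A}{2N}\,g(\gamma),\qquad
  \Rset_n^*=\Big[\frac AN(n-1),\frac AN n\Big],\qquad n\in[N],
\end{equation}
and its average distortion is
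\begin{equation}\label{eq:value}
  \AvD(\vx^*,\vh^*,\Rset^*)=\Big(\frac{A}{2N}\Big)^{2\gamma-1}
  \int_0^1\frac{\big(t^2+g(\gamma)^2\big)^\gamma}{g(\gamma)}\,dt .
\end{equation}
Here $g(\gamma)$ is the minimizer of $F$, with the values \eqref{eq:closed} for
$\gamma=1,2,3$.
\end{theorem}

\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

\begin{remark}
For fixed $(\vx,\vh)$, the best regions assign each sample to a point of least
distortion. So the theorem also says that, up to relabeling, $(\vx^*,\vh^*)$ is
the only minimizer of $\frac1A\int_0^A\min_n D(\omega,x_n,h_n)\,d\omega$, which
is the Voronoi form of the problem in \cite{GWJ18}.
\end{remark}

\begin{example}
For $\gamma=1$ we have $F(u)=u+1/(3u)$, so $g=1/\sqrt3$ and
$\varphi(r)=2r-4r^2/\sqrt3$. A single UAV earns most at height $1/4$, where it
serves the terminals within ground distance $\rho=\sqrt3/4$. At that distance
the distortion is $(3/16+1/16)/(1/4)=1$, exactly the price. Placing $N$ such
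UAVs side by side and rescaling to $[0,A]$ gives the common height
$A/(2\sqrt3N)$ and the average distortion $A/(\sqrt3N)$.
\end{example}

\section{Conclusion}

For a uniform source on an interval and the distortion function \eqref{eq:D}
with $\gamma\ge1$, the parameter optimized quantizer consists, up to scale, of
$N$ copies of the most profitable choice for a single point. This proves
\cite[Thm.~1]{GWJ18} in full, including the existence of a minimizer, with
one-variable calculus only. The argument does not settle the two-dimensional
problem studied in \cite{GWJ18,GWJ19}, since there the most profitable regions
are discs, which do not tile.

\appendices

\section{Proof of Lemma~\ref{lem:g}}\label{app:g}

The function $F$ is continuous and satisfies $F(u)\ge u^{2\gamma-1}$ and
$F(u)\ge1/((2\gamma+1)u)$. It therefore tends to infinity at both ends of
$\R_+$ and attains its minimum. For uniqueness, write
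\[
  F(e^s)=\int_0^1\big(t^2e^{-s/\gamma}+e^{(2-1/\gamma)s}\big)^\gamma\,dt .
\]
The sum in parentheses is positive and strictly convex in $s$, and
$y\mapsto y^\gamma$ is convex and strictly increasing on $\R_+$. Hence $F(e^s)$
is strictly convex in $s$ and has only one minimizer.

For the closed forms, expand the integrand of $F$, integrate, and
differentiate:
\begin{align*}
  \gamma=1:\quad F(u)&=u+\frac1{3u},
    & u^2F'(u)&=u^2-\frac13,\\
  \gamma=2:\quad F(u)&=u^3+\frac{2u}3+\frac1{5u},
    & 27u^2F'(u)&=(9u^2+1)^2-\frac{32}5,\\
  \gamma=3:\quad F(u)&=u^5+u^3+\frac{3u}5+\frac1{7u},
    & 25u^2F'(u)&=(5u^2+1)^3-\frac{32}7.
\end{align*}
Now $F'(g)=0$ gives \eqref{eq:closed}. \qed

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}

Multiplying all points, parameters, and regions by $s>0$ is a bijection from
the quantizers on $[0,A]$ to those on $[0,sA]$. It multiplies $\AvD$ by
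$s^{2\gamma-1}$, because $D(s\omega,sx,sh)=s^{2\gamma-1}D(\omega,x,h)$.
Formulas \eqref{eq:opt} and \eqref{eq:value} scale in the same way, so we may
assume that $A=2N\rho$.

The quantizer \eqref{eq:opt} then has $h_n^*=\rho g$ and
$\Rset_n^*=[x_n^*-\rho,x_n^*+\rho]$. By Lemma~\ref{lem:profit}, it maximizes
every summand in \eqref{eq:sum}, so it is optimal. By \eqref{eq:interval}, its
average distortion is $2N\rho^{2\gamma}F(g)/A=\rho^{2\gamma-1}F(g)$, which is
\eqref{eq:value}.

Any optimal quantizer has the same total profit, so it too maximizes every
summand. By Lemma~\ref{lem:profit}, it has $h_n=\rho g$ and
$\Rset_n=[x_n-\rho,x_n+\rho]$ up to a null set, for all $n\in[N]$. These
intervals lie in $[0,A]$ and have disjoint interiors. After sorting the points,
we get
\[
  x_1\ge\rho,\qquad x_{n+1}-x_n\ge2\rho\quad(1\le n<N),\qquad A-x_N\ge\rho .
\]
The left sides add up to $A$, and so do the right sides. Hence all of these are
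equalities, $x_n=(2n-1)\rho$, and the quantizer is \eqref{eq:opt}. \qed

\end{document}
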